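\documentclass[11pt]{article}
\usepackage[margin=1.3in]{geometry}
\usepackage{times}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{example}{Example}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\lb}{\mathsf{LB}}
\newcommand{\ub}{\mathsf{UB}}
\newcommand{\val}{\mathsf{val}}
\newcommand{\Ptime}{\mathsf{P}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\BPP}{\mathsf{BPP}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}

\title{On the Optimal Resource Augmentation for\\ Defending with Shared Resources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the network defending problem of Li, Tran-Thanh and Wu, in which neighboring nodes share defending resources and an attack may spread beyond its target.
They showed that twice the resource suffices to match the optimal loss in polynomial time, and asked whether the factor $2$ can be improved.
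We determine the best constant factor, assuming $\Ptime\neq\NP$.
Fix a rational $\rho\in[0,1)$ and suppose that the lower threshold of every node is at least $\rho$ times its upper threshold; $\rho=0$ is the general problem.
We give a $(2-\rho)$-approximation, and show that ratio $2-\rho-1/\log^c n$ on $n$-node networks is $\NP$-hard for every constant $c>0$.

We also improve on the constant by lower order terms.
For maximum degree $\Delta$ we give a randomized SDP-based algorithm with ratio $2-\rho-\Omega(1/(\Delta^3\log\Delta))$.
Unless $\NP\subseteq\BPP$, ratio $2-\rho-\Delta^{-1/2+\epsilon}$ is impossible for every $\epsilon>0$ and all large $\Delta$.
The general problem admits ratio $2-c\log n/n$ for every constant $c$, but not $2-n^{-o(1)}$ under randomized Gap-ETH.
\end{abstract}

\section{Introduction}

Security games model a defender who must divide a limited resource among many targets~\cite{Tam11}.
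Li, Tran-Thanh and Wu~\cite{LTW20} introduced a network version in which the resource placed on a node also helps its neighbors.
Each node $u$ has two thresholds: defending power $\lb_u$ protects $u$ itself, and power $\ub_u\geq\lb_u$ also keeps an attack on $u$ from spreading.
They proved that the optimal loss cannot be approximated within any factor unless $\Ptime=\NP$.
Approximation is therefore measured by the amount of extra resource needed to match the optimal loss, and their main algorithm needs a factor of $2$.

They left open whether this factor can be lowered, and suggested that the problem is $\mathsf{APX}$-hard.
Their guarantee also makes no use of two features that many instances have.

\begin{example}
Suppose that sealing off a district after a robbery takes ten officers, while protecting the district itself takes eight.
The two thresholds are then close.
When they coincide at all nodes the problem can be solved exactly~\cite{LTW20}, so we may hope to avoid doubling the force.
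\end{example}

\begin{example}
However large a city is, each district borders only a few others.
For problems such as vertex cover, bounded degree allows a constant ratio below $2$.
\end{example}

In this paper we show that no constant below $2$ is achievable in general unless $\Ptime=\NP$, and we quantify how much each of the two features helps.

\subsection{Related Work}

Protection of neighboring targets was studied for binary allocations by Gan, An and Vorobeychik~\cite{GAV15}.
The closest work to ours is~\cite{LTW20}, whose $2$-approximation and $\NP$-hardness are, to our knowledge, the best published bounds for the problem.
Bai et al.~\cite{BLY21,BLY23} considered a model in which resources are moved after an attack and losses add up over the affected nodes.
They gave a bi-criteria $(2,2)$-approximation and a matching lower bound under the Unique Games Conjecture.
However, their model has one threshold per node and a different objective.

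Vertex cover is a special case of our problem.\footnote{For each vertex $i$ create nodes $s_i,u_i,v_i$ with thresholds $(0,0)$, $(0,1)$, $(1,1)$, of which only $u_i$ has nonzero values. Join $s_i$ to $u_i$ and $v_i$ with weight $1$, and for each edge $ij$ join $u_i$ to $v_j$ with weight $0$. The least resource giving zero loss is the size of a minimum vertex cover.}
Its $(2-\epsilon)$-hardness, proved under the Unique Games Conjecture by Khot and Regev~\cite{KR08} and as $\NP$-hardness in a recent preprint~\cite{Ope26}, gives another route to the constant $2$ in the general model.
However, vertex cover admits ratios $2-\Omega(1/\sqrt{\log n})$~\cite{Kar09} and $2-\Omega(\log\log\Delta/\log\Delta)$~\cite{Hal02}.
Our hardness results exclude such ratios, so they cannot follow from this embedding.
They use neither~\cite{KR08} nor~\cite{Ope26}.

Several of our tools have precedents.
Beating $2$ on bounded degree graphs by Gaussian rounding of a semidefinite program (SDP) is due to Halperin~\cite{Hal02}; continuous shared resources require a different relaxation and rounding.
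Guessing a solution on one part of a partition is a standard device, e.g., for vertex cover~\cite{BEP11}.
Our reduction was inspired by the decoding of majority-like functions in the hardness of $(2+\epsilon)$-SAT~\cite{AGH17}, although it uses no long code.
To prepare its inputs we use random sparsification as in~\cite{Lae14,LM24}, and unordered repetition in the spirit of~\cite{MR17}.

\subsection{Our Results}

We call an instance \emph{$\rho$-balanced} if $\lb_u\geq\rho\cdot\ub_u$ for all nodes $u$.
Every instance is $0$-balanced.
Throughout, $\rho$ is a fixed rational constant, $n$ is the number of nodes, and ratios refer to resource augmentation.
We start with two simple algorithms.

\begin{theorem}[Deterministic Algorithms]\label{th:det}
\emph{(a)} For $\rho\in[0,1]$, $\rho$-balanced instances admit a polynomial time $(2-\rho)$-approximation.
\emph{(b)} For every integer $1\leq t\leq n$, the general problem admits a $(2-\frac{t}{4n})$-approximation whose running time is $4^t$ times a polynomial.
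In particular, for every constant $c$, ratio $2-c\log n/n$ is achievable in polynomial time for all large $n$.
\end{theorem}

Part (a) interpolates between the exact algorithm ($\rho=1$) and the $2$-approximation ($\rho=0$) of~\cite{LTW20}.
Its constant is optimal for every $\rho$ unless $\Ptime=\NP$.

\begin{theorem}[Tight Hardness]\label{th:hard}
Let $\rho\in[0,1)$ and $c>0$.
Unless $\Ptime=\NP$, $\rho$-balanced instances admit no deterministic polynomial time $(2-\rho-1/\log^c n)$-approximation, even if all edge weights lie in $\{0,\rho,1\}$ and all values in $\{0,1\}$.
\end{theorem}

Our main algorithm goes below this constant when the degree is bounded.

\begin{theorem}[Bounded Degree Algorithm]\label{th:sdp}
For every $\rho\in[0,1)$ there are $c_\rho>0$ and a randomized polynomial time algorithm that, on $\rho$-balanced instances of maximum degree at most $\Delta$ (where $\Delta\geq2$), achieves ratio
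\[
2-\rho-\frac{c_\rho}{\Delta^3\log\Delta}
\]
with probability at least $1-2^{-n}$. The degree need not be constant.
\end{theorem}

The savings above are inverse polynomial in $\Delta$ and in $n$.
Under standard assumptions, only the exponents can be improved.

\begin{theorem}[Lower Order Terms]\label{th:lower}
Let $\rho\in[0,1)$, and consider randomized polynomial time algorithms for $\rho$-balanced instances.
\emph{(a)} Unless $\NP\subseteq\BPP$, for every $\epsilon>0$ and every sufficiently large constant $\Delta$, none achieves ratio $2-\rho-\Delta^{-1/2+\epsilon}$ on networks of maximum degree at most $\Delta$.
\emph{(b)} Under randomized Gap-ETH, none achieves ratio $2-\rho-n^{-f(n)}$ for any function $f(n)\to0$.
\end{theorem}

The lower bounds hold even if the ratio is required only for large $n$.
Our algorithms solve linear or semidefinite programs, and we claim no improvement in running time over~\cite{LTW20}.

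\section{Model Description}

We follow~\cite{LTW20}.
The network is a connected undirected graph $G(V,E)$ with edge weights $w_{uv}$.
Each node $u$ has thresholds $\lb_u\leq\ub_u$ and values $g'_u\leq g_u$.
All these numbers are nonnegative rationals.
Let $N[u]$ consist of $u$ and its neighbors, and put $w_{uu}=1$.

\begin{definition}[Strategy and Defending Power]
A \emph{defending strategy} is a vector $r\in\mathbb{R}_{\geq0}^V$, and its \emph{cost} is $|r|=\sum_u r_u$.
It gives node $u$ the \emph{defending power} $p_u(r)=\sum_{i\in N[u]}w_{ui}r_i$.
\end{definition}

An attack on $u$ gains $g_u$ if $p_u<\lb_u$.
It gains $g'_u$ if $\lb_u\leq p_u<\ub_u$ and some neighbor $v$ has $p_v<\lb_v$.
In all other cases it gains nothing.
The \emph{defending result} is the largest gain over all nodes.
It belongs to $\mathcal{G}=\{0\}\cup\{g_u,g'_u:u\in V\}$, and adding resource never increases it.
A strategy \emph{achieves} $\alpha$ if its result is at most $\alpha$, and $R^*(\alpha)$ is the least cost of such a strategy.

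\begin{definition}[Approximation]
Given a budget $R$, a \emph{$k$-approximation} returns a strategy of cost $R$ whose result is at most that of every strategy of cost $R/k$.
A randomized algorithm must do so with probability at least $2/3$.
\end{definition}

It suffices to design a procedure that, given $\alpha\in\mathcal{G}$ and $R_0\geq R^*(\alpha)$, achieves $\alpha$ at cost at most $kR_0$.
Indeed, we can run it with $R_0=R/k$ for all $\alpha\in\mathcal{G}$, keep the best output within budget, and spend the remainder anywhere.
Conversely, a $k$-approximation distinguishes $R^*(0)\leq R/k$ from $R^*(0)>R$.

\paragraph{Feasibility Conditions.}
Fix $\alpha$. As in~\cite{LTW20}, let $A=\{u:g_u>\alpha\}$ and $B=\{u:g'_u>\alpha\}\subseteq A$.
Let $F$ be the set of edges $(u,v)$ with $u\in B$, $v\notin A$, $\ub_u>0$ and $\lb_v>0$, and let $U$ be the set of their endpoints.
For $u\in U$ define
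\[
(\theta_u,\rho_u)=\begin{cases}(\ub_u,\rho)&\text{if }u\in B,\\(\lb_u,0)&\text{if }u\notin A,\end{cases}
\qquad\qquad \ell_u(r)=p_u(r)/\theta_u .
\]
We call $\ell_u$ the \emph{level} of $u$.
By the definition of the gain, $r$ achieves $\alpha$ if and only if
\begin{align}
p_u(r)&\geq\lb_u &&\forall u\in A,\label{eq:A}\\
\max\{\ell_u(r),\ell_v(r)\}&\geq1&&\forall (u,v)\in F.\label{eq:F}
\end{align}
In a $\rho$-balanced instance, \eqref{eq:A} implies $\ell_u(r)\geq\rho_u$ for all $u\in U$.
We write $\beta=1-\rho$ and $\kappa=1/(1+\beta)=1/(2-\rho)$.

\section{Deterministic Algorithms}\label{sec:det}

As a warm-up, we refine the LP rounding of~\cite{LTW20} in two ways.

\subsection{Balanced Model}\label{ssec:lp}

Every strategy achieving $\alpha$ satisfies
\begin{equation}\label{eq:lp}
\ell_u(r)+\beta\,\ell_v(r)\geq1\qquad\forall(u,v)\in F,
\end{equation}
because either $\ell_u\geq1$, or $\ell_u\geq\rho$ and $\ell_v\geq1$.
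Let $r\geq0$ minimize $|r|$ subject to the linear constraints \eqref{eq:A} and \eqref{eq:lp}.
Then $|r|\leq R^*(\alpha)$, and every edge of $F$ has an endpoint of level at least $\kappa$.
Hence $(2-\rho)r$ satisfies \eqref{eq:A} and \eqref{eq:F}, which proves Theorem~\ref{th:det}(a).

\subsection{General Model}

We guess a small part of a good strategy, so that only the rest has to be doubled.
Assume $R_0>0$, let $r^*$ achieve $\alpha$ with $|r^*|=R_0$, and let $\omega=R_0/(4n)$.
Partition $V$ into $\lceil n/t\rceil\leq2n/t$ groups of at most $t$ nodes.
Some group holds at least $2t\omega$ resource in $r^*$, so the numbers $\lfloor r^*_i/\omega\rfloor$ in this group sum to at least $t$.
Thus some vector $r^0\leq r^*$ places exactly $t$ units of size $\omega$ inside one group.
There are at most $n\binom{2t-1}{t}\leq n4^t$ vectors of this form, and we try them all.

Given $r^0$, lower both thresholds of every node $u$ by $p_u(r^0)$, stopping at zero.
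A strategy $r$ achieves $\alpha$ in the new instance exactly when $r^0+r$ does in the original one.
We solve the new instance as in Section~\ref{ssec:lp} with $\rho=0$, and keep the cheapest outcome.
For the correct guess, $r^*-r^0$ is feasible in the new instance.
The total cost is then at most $t\omega+2(R_0-t\omega)=(2-\frac{t}{4n})R_0$, which proves Theorem~\ref{th:det}(b).

\section{Hardness Results}\label{sec:hard}

All our lower bounds come from a single reduction.

\begin{definition}[Label Cover]
An instance $\Psi$ consists of a bipartite multigraph $(X,Y,H)$ without isolated vertices, positive rational edge weights $\mu_e$ summing to $1$, a label set $[q]=\{1,\dots,q\}$, and a partial map $\pi_e:[q]\to[q]$ for each $e\in H$.
Labels $a_x$ and $b_y$ satisfy $e=(x,y)$ if $\pi_e(a_x)=b_y$.
The value $\val(\Psi)$ is the largest total weight of edges satisfied by a labeling.
\end{definition}

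Let $\mu_x$ be the total weight of the edges at $x\in X$, so that $\sum_x\mu_x=1$.
The idea is to make the defender answer the question ``is $b_y\leq j$?'' for every $y$ and $j$.
Where the answer changes from no to yes, both a prefix and a suffix of the labels must be fully funded.
They overlap in only one label, so the defender pays $2-\rho$ times the intended amount unless that label carries much of the resource.

\paragraph{Reduction.}
For $x\in X$ and $a\in[q]$, create a \emph{label node} $(x,a)$ whose thresholds and values are all $0$.
For $e=(x,y)\in H$ and $j\in[q]$, create two \emph{guards} $u_{e,j}$ and $v_{e,j}$ with the following parameters.
\[
\begin{array}{l|ccc}
 &\lb&\ub&g=g'\\\hline
u_{e,j}\text{ for }j<q&\rho\mu_x&\mu_x&1\\
v_{e,j}\text{ for }j>1&\mu_x&\mu_x&0\\
u_{e,q}\text{ and }v_{e,1}&\mu_x&\mu_x&1
\end{array}
\]
The edges are as follows, where a comparison with an undefined $\pi_e(a)$ is false.
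\begin{enumerate}
\item Join $u_{e,j}$ to each $(x,a)$, with weight $1$ if $\pi_e(a)\leq j$ and weight $\rho$ otherwise.
\item Join $v_{e,j}$ to each $(x,a)$, with weight $1$ if $\pi_e(a)\geq j$ and weight $0$ otherwise.
\item For $j<q$ and all edges $e,e'$ (possibly equal) with the same endpoint in $Y$, join $u_{e,j}$ to $v_{e',j+1}$ with weight $0$. We call these \emph{spreading edges}.
\item For connectivity, link all label nodes by a path of weight $0$ edges.
\end{enumerate}
The instance is $\rho$-balanced and has $n\leq3q|H|$ nodes.
If $\Psi$ has maximum degree $D$, then the network has maximum degree at most $2qD+2$.

Call a guard \emph{full} if its power reaches its upper threshold.
The defending result is $0$ if and only if all guards $u_{e,q}$ and $v_{e,1}$ are full, every $u_{e,j}$ has power at least $\rho\mu_x$, and every spreading edge has a full endpoint.

\paragraph{From Labelings to Strategies.}
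Given a labeling, put $\mu_x$ on each node $(x,a_x)$.
For every violated edge $e=(x,y)$, also put $\mu_x$ on each of its $2q$ guards.
Now consider any edge $e=(x,y)$.
Every $u_{e,j}$ has power at least $\rho\mu_x$, the guard $u_{e,j}$ is full for $j\geq b_y$, and $v_{e,j}$ is full for $j\leq b_y$.
Since $j\geq b_y$ or $j+1\leq b_y$, every spreading edge has a full endpoint. Therefore
\begin{equation}\label{eq:complete}
R^*(0)\leq1+2q\sum_{e=(x,y)\text{ violated}}\mu_x .
\end{equation}

\paragraph{From Strategies to Labelings.}
Let $r$ have defending result $0$.
For $y\in Y$, let $b_y$ be the least $j$ such that $u_{e,j}$ is full for all edges $e$ at $y$.
It exists because $j=q$ qualifies.
We claim that $v_{e,b_y}$ is also full for all edges $e$ at $y$.
If $b_y=1$, this is one of the conditions above.
Otherwise $u_{e',b_y-1}$ is not full for some edge $e'$ at $y$, and spreading edges join this guard to all the guards $v_{e,b_y}$.

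Let $R_x$ be the total resource on the label nodes of $x$ and on the guards of the edges at $x$, so that $|r|=\sum_xR_x$.
For every edge $e=(x,y)$, with $b=b_y$,
\begin{equation}\label{eq:overlap}
(2-\rho)\mu_x\ \leq\ p_{u_{e,b}}+\beta\,p_{v_{e,b}}\ \leq\ R_x+\beta\sum_{a:\pi_e(a)=b}r_{(x,a)} .
\end{equation}
The first inequality holds because both guards are full.
For the second, consider the coefficient of $r_{(x,a)}$ in the middle expression.
It is $1$ if $\pi_e(a)<b$, it is $\rho+\beta=1$ if $\pi_e(a)>b$, it is $1+\beta$ if $\pi_e(a)=b$, and it is $\rho$ if $\pi_e(a)$ is undefined.
The only other resources that appear are those of the two guards, with coefficients $1$ and $\beta$.

Let $s_x$ be the largest fraction of the edge weight at $x$ that a single label of $x$ satisfies, given the labels $b_y$.
Then $\sum_x\mu_xs_x\leq\val(\Psi)$.
Averaging \eqref{eq:overlap} over the edges at $x$ with weights $\mu_e/\mu_x$ gives $(2-\rho)\mu_x\leq(1+\beta s_x)R_x$.
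By convexity of $s\mapsto1/(1+\beta s)$, an optimal $r$ thus yields
\begin{equation}\label{eq:sound}
R^*(0)\ \geq\ \sum_x\frac{(2-\rho)\mu_x}{1+\beta s_x}\ \geq\ \frac{2-\rho}{1+\beta\,\val(\Psi)}\ \geq\ 2-\rho-2\,\val(\Psi).
\end{equation}

\paragraph{NP-Hardness.}
Dinur and Steurer~\cite[Corollary~1.4]{DS14} proved that, for every constant $c'>0$, it is $\NP$-hard to decide whether a Label Cover instance of size $N$ with $q\leq N$ has value $1$ or at most $1/\log^{c'}N$.
Take $c'=c+1$.
Our reduction runs in polynomial time, so $n\leq N^{O(1)}$.
In the first case $R^*(0)\leq1$ by \eqref{eq:complete}.
In the second, \eqref{eq:sound} gives $R^*(0)>2-\rho-1/\log^cn$ for large $N$.
This completes the proof of Theorem~\ref{th:hard}.

\paragraph{Bounded Degree.}
We use the theorem of Minzer and Zheng, in the form stated in the abstract of~\cite{MZ24}.
For every $\epsilon>0$, every sufficiently large power of two $q$, and every $\zeta>0$, it is $\NP$-hard to decide whether an unweighted Label Cover instance with $q$ labels has value at least $1-\zeta$ or at most $s:=q^{-(1-\epsilon)}$.
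Assume $\epsilon<1$, let $q$ be the largest power of two with $q^2\leq\Delta$, and put $D=\lceil(\log_2q)/s\rceil$ and $\zeta=s/(6480qD)$.

We first sparsify the instance. Suppose it has $M$ edges.
Replace each vertex by as many copies as its degree, which gives $M$ copies on each side.
Draw $DM$ edges independently: each time, pick a uniform original edge $e=(x,y)$ and join a uniform copy of $x$ to a uniform copy of $y$, with the map $\pi_e$.
Delete every drawn edge that meets more than $80D$ others, and remove isolated copies.
The resulting unweighted instance $\Psi'$ has maximum degree at most $81D$.

Each endpoint of a drawn edge is uniform on its side, so an edge meets at most $2D$ others in expectation.
It is therefore deleted with probability at most $1/40$, and at least half of the edges survive with probability at least $0.95$.
In each of the following cases, the conclusion holds with probability at least $0.9$.
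\begin{itemize}
\item Suppose the original value is at least $1-\zeta$.
With probability at least $0.95$, the inherited labeling violates at most $20\zeta DM$ drawn edges.
If half of the edges survive, it then violates at most a $40\zeta$ fraction of $\Psi'$.
By \eqref{eq:complete}, $R^*(0)\leq1+2q\cdot81D\cdot40\zeta=1+s$.
\item Suppose the original value is at most $s$.
A fixed labeling of the copies defines a random labeling of the original vertices, so it satisfies each drawn edge with probability at most $s$.
By the Chernoff bound, it satisfies $6sDM$ or more of them with probability at most $2^{-6sDM}\leq q^{-6M}$.
A union bound over the $q^{2M}$ labelings gives $\val(\Psi')\leq12s$.
By \eqref{eq:sound}, $R^*(0)\geq2-\rho-24s$.
\end{itemize}
For large $\Delta$, the network has degree at most $162qD+2\leq q^2\leq\Delta$.
The ratio between the two cases is at least $2-\rho-26s$, and $26s\leq52\Delta^{-1/2+\epsilon/2}<\Delta^{-1/2+\epsilon}$.
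This proves Theorem~\ref{th:lower}(a).

\paragraph{Hardness under Gap-ETH.}
Randomized Gap-ETH~\cite{Din16,MR17} asserts that, for some $\gamma>0$, no randomized $O(2^{\gamma M})$ time algorithm distinguishes satisfiable 3-CNF formulas with $M$ clauses from those in which every assignment violates at least $\gamma M$ clauses.
The usual clause--variable Label Cover instance has $3M$ edges, and has value $1$ or at most $1-\gamma/3$ in the two cases.
By the parallel repetition theorem~\cite{Raz98}, its $t$-fold product has value $1$ or at most $2^{-\gamma't}$, where $\gamma'>0$ depends only on $\gamma$.

We shrink the product by forgetting the order of its coordinates.
The vertices are multisets of $t$ clauses or of $t$ variables.
The edges are multisets of $t$ original edges, weighted by their probability under $t$ independent draws.
A label assigns the variables occurring in the multiset, so $q=8^t$ labels suffice.
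The map $\pi_e$ is restriction, and is undefined on unused labels and on labels violating one of the clauses.
A satisfiable formula still gives value $1$.
Any labeling induces a labeling of the product that is at least as good, so the value in the other case is still at most $2^{-\gamma't}$.

Let $t=\lceil M/K\rceil$ for a constant $K\geq1$. Our network then has
\[
8^t\leq n\leq3\cdot8^t\binom{3M+t}{t}\leq(300K)^t
\]
nodes, and its numbers have $O(t\log M)$ bits.
Given a polynomial time algorithm, choose $K$ so large that the reduction and the algorithm together take time $O(2^{\gamma M})$.
If $f(n)\to0$, then $n^{-f(n)}\geq2^{-\gamma't/2}>2\cdot2^{-\gamma't}$ for large $M$.
By \eqref{eq:complete} and \eqref{eq:sound}, ratio $2-\rho-n^{-f(n)}$ would distinguish the two cases.
This proves Theorem~\ref{th:lower}(b).

\section{Resource Augmentation on Bounded Degree Networks}\label{sec:sdp}

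In this section we prove Theorem~\ref{th:sdp}.
Fix $\alpha$, $R_0$, and a strategy $r^*$ that achieves $\alpha$ with $|r^*|\leq R_0$.

\paragraph{Na\"{i}ve Attempt.}
A better rounding of the LP in Section~\ref{ssec:lp} cannot suffice, as a variant of the gap instance of~\cite{LTW20} shows.
Join two nodes by an edge of weight $1$.
Give one thresholds $(\rho,1)$ and values $1$, and give the other thresholds $(1,1)$ and values $0$.
Then $R^*(0)=1$, while the LP has value $\kappa$.

The obstacle is an edge whose two endpoints have level exactly $\kappa$.
If one level in \eqref{eq:lp} is noticeably below $\kappa$, then the other is noticeably above, and less scaling is needed.
We therefore perturb the fractional solution at random, moving the levels away from $\kappa$ while nearly preserving all constraints.
An SDP supplies the covariance of the perturbation.
We may assume $\Delta\leq n$, and we use the parameters
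\begin{gather*}
d=\Delta+1,\qquad \lambda=\frac\beta4,\qquad L=\lceil100\ln(d/\beta)\rceil,\qquad \eta=\frac{\beta^4}{2400d^2L},\\
\delta=\frac{\eta\beta^3}{400d}=\frac{\beta^7}{960000\,d^3L},\qquad \xi=\frac{\delta}{3d}=\frac{\eta^2L}{2\lambda}.
\end{gather*}

\paragraph{Splitting Resources into Pieces.}
The resource on a node may serve thresholds of very different sizes, so we split it into bounded pieces.
For $u\in U$ and $i\in N[u]$ with $w_{ui}>0$, let $T_{ui}=\theta_u/w_{ui}$.
For a fixed node $i$, the points $0$, $R_0$ and $T_{ui}$ delimit at most $d+1$ consecutive intervals, the \emph{pieces} of $i$.
Each piece $I$ has a length $|I|$ and its own variable $x_I$. Define
\[
r_i(x)=\sum_{I\text{ piece of }i}|I|\,x_I,\qquad
h_u(x)=\sum_{\substack{i\in N[u]\\w_{ui}>0}}\ \sum_{\substack{I\text{ piece of }i\\I\subseteq[0,T_{ui}]}}\frac{|I|}{T_{ui}}\,x_I .
\]
The coefficients of $h_u$ are nonnegative and sum to at most $d$. Moreover,
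\begin{equation}\label{eq:h}
\ell_u(r(x))\geq h_u(x)\qquad\text{for all }x\geq0.
\end{equation}
We add a variable $z_u$ for every $u\in U$, and call the following affine functions \emph{tests}:
\[
x_I\ \text{ for each piece }I,\qquad
\frac{h_u(x)-z_u}{d}\ \text{ for }u\in U,\qquad
z_u+\beta z_v-1\ \text{ for }(u,v)\in F.
\]
In the intended solution, $x^*_I$ is the fraction of the piece $I$ of $i$ that lies below $r^*_i$.
We set $z^*_u=1$ if $\ell_u(r^*)\geq1$, and $z^*_u=\rho_u$ otherwise.
Then $r(x^*)=r^*$ and
\[
d\ \geq\ h_u(x^*)=\sum_i\min\{1,r^*_i/T_{ui}\}\ \geq\ \min\{1,\ell_u(r^*)\}\ \geq\ z^*_u .
\]
Together with \eqref{eq:F}, this shows that every test has a value in $[0,1]$ at $(x^*,z^*)$.

\paragraph{SDP Formulation.}
We look for the first and second moments of a random vector $(x,z)$ such that
\begin{align*}
\E[f]\geq0,\qquad\E[f^2]&\leq\E[f]+\eta^2&&\text{for every test }f,\\
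\E[(z_u-\rho_u)(1-z_u)]&\leq0&&\forall u\in U,\\
\E[p_u(r(x))]&\geq\lb_u&&\forall u\in A,\\
\textstyle\E[\sum_ir_i(x)]&\leq R_0 .
\end{align*}
These constraints are linear in the moments, and the moments are realizable exactly when the moment matrix is positive semidefinite.
The constant vector $(x^*,z^*)$ is feasible, and we can find a feasible solution in polynomial time.\footnote{The feasible region is bounded, and the constraints involving only first moments define a rational polyhedron. Adding $\eta^2/4$ times the identity to the covariance of the intended solution makes all other constraints strict, with an inverse polynomial margin. Hence the ellipsoid method~\cite{GLS88}, run in the affine hull of the polyhedron, finds an exactly feasible point. As usual, we assume that normal variables can be sampled.}
Write bars for its means, and let $\bar r=r(\bar x)$.
Then $\bar r$ is a strategy of cost at most $R_0$ that satisfies \eqref{eq:A}. For every test $f$ and every $u\in U$,
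\begin{equation}\label{eq:var}
\bar f\geq0,\qquad\Var(f)\leq\bar f+\eta^2,\qquad\Var(z_u)\geq(\bar z_u-\rho_u)(1-\bar z_u).
\end{equation}

\paragraph{Rounding and Feasibility.}
The rounding has four steps.
\begin{enumerate}
\item Draw a Gaussian vector $(x',z')$ with mean $(\bar x,\bar z)$ and with $\eta^2$ times the covariance of the SDP solution.
\item Let $x''_I$ be the point of $[(1-\lambda)\bar x_I,(1+\lambda)\bar x_I]$ nearest to $x'_I$, and let $r''=r(x'')$.
\item For each edge of $F$, choose an endpoint with the larger level under $r''$, and call it \emph{responsible}.
\item For each node $i$, let $c_i$ be the maximum of $1/(\kappa+\delta)$ and the numbers $1/\ell_u(r'')$ over responsible $u\in N[i]$. Output $\hat r_i=c_ir''_i$.
\end{enumerate}
The clipping in Step~2 is symmetric about the mean, so
\begin{equation}\label{eq:clip}
\E[r'']=\bar r\qquad\text{and}\qquad(1-\lambda)\bar r\leq r''\leq(1+\lambda)\bar r .
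\end{equation}
Since all tests have nonnegative means, \eqref{eq:h} shows that $\bar r$ satisfies \eqref{eq:lp}.
Thus every responsible node has $\ell_u(r'')\geq(1-\lambda)\kappa\geq3\kappa/4$.
As $\kappa\geq1/2$, we always have
\begin{equation}\label{eq:always}
c_i\leq\frac{4}{3\kappa}\leq\frac1\kappa+1.
\end{equation}

The output always achieves $\alpha$.
If $u$ is responsible, then all resources in $N[u]$ are scaled by at least $1/\ell_u(r'')$, which gives \eqref{eq:F}.
Also $\kappa+\delta\leq1-\beta/2+\beta/4=1-\lambda$, so $\hat r\geq\bar r$, which gives \eqref{eq:A}.
It remains to bound the cost.

\paragraph{The Constraints Are Nearly Preserved.}
Write $f'$ for the value of a test $f$ at $(x',z')$, and call $f$ \emph{typical} if $|f'-\bar f|\leq\lambda\bar f+\xi$.
By \eqref{eq:var} and the AM--GM inequality, $\sqrt L$ standard deviations of $f'$ amount to at most
\[
\eta\sqrt{L(\bar f+\eta^2)}\ \leq\ \lambda(\bar f+\eta^2)+\frac{\eta^2L}{4\lambda}\ \leq\ \lambda\bar f+\xi .
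\]
So $f$ fails to be typical with probability at most $2\exp(-L/2)$.
A typical test has $f'\geq-\xi$. If the test $x_I$ is typical, then also $|x''_I-x'_I|\leq\xi$.

Fix a node $i$.
Let $\mathcal{T}_i$ be the event that the following tests are all typical: those of the edges of $F$ with an endpoint in $N[i]$, those of the nodes of $U$ within distance $2$ of $i$, and those of the pieces of nodes within distance $3$ of $i$.
There are at most $2d^2+d^3(d+1)\leq2d^4$ such tests. Hence
\begin{equation}\label{eq:typical}
\Pr[\text{not }\mathcal{T}_i]\leq4d^4(\beta/d)^{50}\leq\delta/50,
\end{equation}
where the last step uses $L\leq100d/\beta$ and $(d/\beta)^{42}\geq2^{42}>2\cdot10^{10}$.

Suppose that $\mathcal{T}_i$ holds. By \eqref{eq:h}, every $v\in U$ within distance $2$ of $i$ has
\begin{equation}\label{eq:level}
\ell_v(r'')\geq h_v(x'')\geq h_v(x')-d\xi\geq z'_v-2d\xi .
\end{equation}
Let $u\in N[i]$ be responsible for an edge whose other endpoint is $v$; either of them may be the endpoint in $B$.
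Let $a^+$ and $a^-$ be the larger and the smaller of $z'_u-\kappa$ and $z'_v-\kappa$.
Since $(1+\beta)\kappa=1$ and $\beta\leq1$, the test of this edge gives $a^++\beta a^-\geq-\xi$.
It follows that $a^+\geq\beta|z'_u-\kappa|-\xi$.
Indeed, this is immediate if $z'_u\geq\kappa$, and otherwise we use $a^-\leq-|z'_u-\kappa|$.
Now $u$ has the larger level of the two endpoints, and $(2d+1)\xi\leq\delta$.
So \eqref{eq:level}, applied to both endpoints, yields
\begin{equation}\label{eq:gain}
\ell_u(r'')\ \geq\ \kappa+a^+-2d\xi\ \geq\ \kappa+\beta|z'_u-\kappa|-\delta .
\end{equation}

\paragraph{Ties Are Broken.}
Let $\tau=2\delta/\beta$ and $b=\beta^2/4$.
Note that $\tau\leq b/2$, $\kappa-\rho_u\geq\beta^2/(1+\beta)\geq2b$, and $1-\kappa\geq2b$.
For $u\in U$ we bound the density of $z'_u$ on $J=[\kappa-\tau,\kappa+\tau]$.
\begin{itemize}
\item If $|\bar z_u-\kappa|\leq b$, then $\Var(z_u)\geq b^2$ by \eqref{eq:var}.
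So $z'_u$ has standard deviation at least $\eta b$, and its density is at most $1/(2\eta b)$ everywhere.
\item Otherwise every point of $J$ is at distance at least $b/2$ from $\bar z_u$.
At distance $a$ from its mean, any normal density is at most $1/(a\sqrt{2\pi\mathrm{e}})\leq1/(4a)$.
So the density on $J$ is at most $1/(2b)\leq1/(2\eta b)$. If the variance is zero, then $z'_u\notin J$.
\end{itemize}
In both cases $\Pr[z'_u\in J]\leq\tau/(\eta b)=1/(50d)$.
Let $\mathcal{S}_i$ be the event that $z'_u\notin J$ for all $u\in N[i]\cap U$. By the union bound,
\begin{equation}\label{eq:ties}
\Pr[\text{not }\mathcal{S}_i]\leq1/50 .
\end{equation}

\paragraph{Approximation Ratio.}
We bound $c_i-1/\kappa$ in three cases.
\begin{enumerate}
\item Both $\mathcal{T}_i$ and $\mathcal{S}_i$ hold, which has probability at least $48/50$.
By \eqref{eq:gain}, all responsible nodes in $N[i]$ have level at least $\kappa+\delta$.
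Hence $c_i=1/(\kappa+\delta)\leq1/\kappa-\delta$.
\item $\mathcal{T}_i$ holds but $\mathcal{S}_i$ fails, which has probability at most $1/50$ by \eqref{eq:ties}.
By \eqref{eq:gain}, $c_i\leq1/(\kappa-\delta)\leq1/\kappa+8\delta$.
\item $\mathcal{T}_i$ fails, which has probability at most $\delta/50$ by \eqref{eq:typical}.
By \eqref{eq:always}, $c_i\leq1/\kappa+1$.
\end{enumerate}
The variables $c_i$ and $r''_i$ may be dependent, but \eqref{eq:clip} keeps $r''_i$ between $\frac34\bar r_i$ and $\frac54\bar r_i$. Therefore
\[
\E[\hat r_i]-\frac{\bar r_i}{\kappa}=\E\Big[\Big(c_i-\frac1\kappa\Big)r''_i\Big]
\leq\Big(-\frac34\cdot\frac{48}{50}+\frac54\cdot\frac{8+1}{50}\Big)\delta\,\bar r_i\leq-\frac\delta3\,\bar r_i .
\]
Summing over $i$ gives $\E|\hat r|\leq(2-\rho-\delta/3)R_0$.
By Markov's inequality, $|\hat r|\leq(2-\rho-\delta/4)R_0$ with probability at least $\delta/24$.
The cheapest of $\lceil24n/\delta\rceil$ independent roundings thus meets this bound with probability at least $1-2^{-n}$.
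For fixed $\rho<1$ we have $\delta=\Theta(1/(\Delta^3\log\Delta))$, which completes the proof of Theorem~\ref{th:sdp}.

\section{Conclusion}

We have shown that, unless $\Ptime=\NP$, the best constant resource augmentation for $\rho$-balanced network defending is exactly $2-\rho$.
The case $\rho=0$ answers the question of~\cite{LTW20}.
The constant can be beaten by an inverse polynomial in the degree or in the number of nodes.
This is the right form of the saving if $\NP\not\subseteq\BPP$ and under randomized Gap-ETH, respectively.

We have not determined the exponents.
For maximum degree $\Delta$, our bounds leave the saving between $\Delta^{-3-o(1)}$ and $\Delta^{-1/2+o(1)}$, and closing this gap is a natural next step.
It also remains open whether ratio $2-n^{-c}$ is $\NP$-hard for some $c>0$.
By \eqref{eq:complete} and \eqref{eq:sound}, this would follow from the Projection Games Conjecture~\cite{Mos15}.

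\end{document}
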